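# The Complexity of Trading Inverse Roles for Cardinality Restrictions in Expressive Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Tobies observed that the inverse roles in his NExpTime-hardness proof for $\mathcal{ALCQI}$ with cardinality restrictions can be replaced by one further cardinality restriction. We study how far this trade can be taken: when is a terminology of cardinality restrictions over $\mathcal{ALCQI}$ logically equivalent to one over $\mathcal{ALCQ}$, and at what price? We show that such a rewriting may need a fourfold exponential number of restrictions, and that deciding its existence is coN3ExpTime-hard. For terminologies without infinite models, which include the one used by Tobies, we obtain tight bounds. Their smallest rewritings have threefold exponential size in the worst case, and existence is complete for the level $\Pi_3$ of the doubly exponential hierarchy. If Boolean combinations of restrictions are admitted as rewritings, existence for these terminologies is coN2ExpTime-complete. All results hold for unary and for binary coding of numbers.

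## 1. Introduction

Description Logics (DLs) describe a domain by concepts and roles, and collect constraints on them in a terminology. The terminologies considered here, called T$_C$Boxes, consist of *cardinality restrictions* (Baader et al., 1996), which bound the number of instances of a concept. Concepts are taken from $\mathcal{ALCQ}$, which counts role successors, or from $\mathcal{ALCQI}$, which also counts predecessors. Sometimes the counting of predecessors can be left to a cardinality restriction. For example, if there is exactly one dean, then

$$\texttt{Dean}\sqsubseteq(\leqslant 3\ \texttt{advises}^{-1}\ \top)\qquad\text{and}\qquad(\leqslant 3\ \exists\texttt{advises}.\texttt{Dean})$$

say the same.

Tobies (2000) derived a complexity result from such a trade. He proved that consistency of $\mathcal{ALCQI}$-T$_C$Boxes is NExpTime-hard by defining a torus of side $2^n$. He then noted that the inverse roles in this definition can be replaced by the single restriction $(\leqslant 4^n\ \top)$, which gave NExpTime-hardness for $\mathcal{ALCQ}$ with binary numbers. Under binary coding, consistency is now known to be NExpTime-complete for both logics (Pratt-Hartmann, 2005).

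One might therefore hope that the trade is cheap whenever it is possible, and that recognising these cases is no harder than reasoning. We show that both hopes fail by several exponentials. Figure 1 lists the results, where a *rewriting* is a logically equivalent $\mathcal{ALCQ}$-T$_C$Box. For arbitrary T$_C$Boxes we prove lower bounds only, and decidability remains open.

| | arbitrary T$_C$Boxes | no infinite models |
|---|---|---|
| Smallest rewriting, worst case | at least 4-fold exponential | 3-fold exponential |
| Existence of a rewriting | coN3ExpTime-hard | $\Pi_3^{\mathrm{2Exp}}$-complete |
| Existence of a Boolean rewriting | coN2ExpTime-hard | coN2ExpTime-complete |

Figure 1: The price of eliminating inverse roles

The closest earlier work is by Lutz et al. (2011), who showed that rewritability of general axioms from $\mathcal{ALCI}$ to $\mathcal{ALC}$ is in 2ExpTime. Kuijer et al. (2025) study the elimination of counting from two-variable and graded modal logics, and find that it often reduces in polynomial time to validity. By the time hierarchy theorem, no such reduction exists for our problems. Baader and De Bortoli (2020) analyse the expressive power of cardinality restrictions by bisimulations. Rewritings with auxiliary symbols (Konev et al., 2016) are a different notion, which we do not consider. We know of no earlier bounds for the problems in Figure 1.

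We borrow three ideas: the spy point of hybrid logic (Areces et al., 1999), nested counters (Stockmeyer, 1974), and the distribution of a check over bisimilar elements (Artale et al., 2023). The main new ingredient is a construction in which the choice of concept in an entailed cardinality restriction acts as a universal quantifier over sets.

Section 2 fixes the terminology. Section 3 proves the lower bounds on size, and Section 4 the coN3ExpTime lower bound. Section 5 treats T$_C$Boxes without infinite models.

## 2. The Logic $\mathcal{ALCQI}$ and Its Rewritings

**Definition 2.1** $\mathcal{ALCQI}$-*concepts* are formed from concept names by $\neg C$, $C\sqcap C'$ and $(\geqslant k\ S\ C)$, where $S$ is a role name $R$ or its inverse $R^{-1}$. An element $a$ of an interpretation $\mathcal I$ satisfies $(\geqslant k\ S\ C)$ if it has at least $k$ *$S$-neighbours* in $C$, that is, elements $b\in C^{\mathcal I}$ with $(a,b)\in S^{\mathcal I}$. $\mathcal{ALCQ}$-concepts are those without inverses.

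A *cardinality restriction* $(\geqslant k\ C)$ or $(\leqslant k\ C)$ bounds the size $\sharp C^{\mathcal I}$. A *T$_C$Box* is a finite set of cardinality restrictions, read as a conjunction.

We use the usual abbreviations. In particular, the *axiom* $C\sqsubseteq C'$ stands for $(\leqslant 0\ C\sqcap\neg C')$.

**Definition 2.2** Let $T$ be an $\mathcal{ALCQI}$-T$_C$Box. A *rewriting* of $T$ is an $\mathcal{ALCQ}$-T$_C$Box with the same models, and $T$ is *rewritable* if it has one. A *Boolean rewriting* is a Boolean combination of $\mathcal{ALCQ}$ cardinality restrictions with the same models. $T$ is *bounded* if it has no infinite model.

Symbols not occurring in $T$ are of no use in a rewriting, since they can be interpreted as empty. We therefore work in the signature of $T$. The *type* of an element is the set of $\mathcal{ALCQ}$-concepts it satisfies. We repeatedly use two immediate facts:

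- The type of an element depends only on the part of the interpretation reachable from it along role names.
- Elements with the same concept names and the same successors have the same type.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class N$k$ExpTime is nondeterministic time $\exp_k(\mathrm{poly})$. The class $\Sigma_3^{\mathrm{2Exp}}$ is alternating time $\exp_2(\mathrm{poly})$ with quantifier pattern $\exists\forall\exists$, and $\Pi_3^{\mathrm{2Exp}}$ consists of the complements. Our lower bounds use only constant numbers, and our upper bounds allow binary coding.

## 3. Rewritings Can Have Fourfold Exponential Size

### 3.1 Defining a Tree of Doubly Exponential Size

We often state axioms in words; each of them has size polynomial in a parameter $n\ge2$. Elements have *sorts*, given by concept names that partition the domain. Each role and each further concept name is confined to the elements for which it is introduced. The axioms saying this need no inverse roles and are always included.

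Let $h=2^n$. The T$_C$Box $\mathit{Forest}_n$ has sorts $\mathit{Node}$ and $\mathit{Spy}$. Each node has a *level* between $0$ and $h$, coded in binary by $n+1$ concept names. The concepts $\mathit{Root}$ and $\mathit{Leaf}$ describe the nodes of levels $0$ and $h$. The roles $up_0,up_1$ lead from nodes to nodes, $all$ from roots to nodes, and $see$ from the spy to nodes.

- **(F1)** There is exactly one spy.
- **(F2)** A root has no outgoing $up_0$- or $up_1$-edge. Every other node has exactly one in total, and it leads to a node whose level is smaller by one.
- **(F3)** $\mathit{Node}\sqcap\neg \mathit{Leaf}\sqsubseteq(=1\ up_0^{-1}\ \top)\sqcap(=1\ up_1^{-1}\ \top)$.
- **(F4)** $\mathit{Node}\sqsubseteq\exists all^{-1}.\top\sqcap\exists see^{-1}.\top$.

The nodes thus form full binary trees of height $h$. Adding $(=1\ \mathit{Root})$ gives $\mathit{Tree}_n$. For an *address* $a\in\{0,1\}^{\le h}$, put

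$$\nu_\varepsilon(C)=\mathit{Root}\sqcap C,\qquad \nu_{aj}(C)=\exists up_j.\nu_a(C),\qquad \nu_a=\nu_a(\top).$$

**Lemma 3.1** In the presence of the other axioms of $\mathit{Tree}_n$, (F3) and (F4) are equivalent to the restrictions $(=1\ \nu_a)$, $\mathit{Root}\sqsubseteq\exists all.\nu_a$ and $\mathit{Spy}\sqsubseteq\exists see.\nu_a$, for all addresses $a$.

**Proof.** By (F2), the concepts $\nu_a$ partition the nodes, and the instances of $\nu_{aj}$ are the $up_j$-predecessors of the instances of $\nu_a$. By induction on $a$, (F3) holds iff every $\nu_a$ is a singleton. In that case the remaining restrictions say what (F4) says. ∎

In a single tree we identify nodes with their addresses.

The spy can store information that the nodes cannot see without inverse roles. A *label* $Y$ is a concept $\exists r_Y^{-1}.\top$, where $r_Y$ is a fresh role from the spy to nodes. A *labelled concept* is built like an $\mathcal{ALCQ}$-concept, with labels allowed in place of concept names. A *labelling* $\eta$ assigns a set of addresses to each label in use. We associate two kinds of $\mathcal{ALCQ}$-concepts with it.

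- $\mathit{Spy}_\eta$ is the conjunction of $\mathit{Spy}$, all $\exists r_Y.\nu_a$ with $a\in\eta(Y)$, and all $\neg\exists r_Y.\nu_a$ with $a\notin\eta(Y)$.
- For a labelled concept $C$, we obtain $C^\eta$ by replacing each label $Y$ with $\bigsqcup_{a\in\eta(Y)}\nu_a$.

In a model of $\mathit{Tree}_n$, the spy satisfies exactly one $\mathit{Spy}_\eta$. For this $\eta$, the concepts $C$ and $C^\eta$ have the same instances.

### 3.2 Counting the Restrictions of a Rewriting

We extend $\mathit{Tree}_n$ by a label $X$ and sorts $\mathit{Head}$ and $\mathit{Token}$. Every token has exactly one $to$-successor, which is a head. There are two variants.

- In $T_n^3$, a role $has$ leads from heads to leaves, and $\mathit{Probe}=\exists has.X$.
- In $T_n^4$, there is a further sort $\mathit{Item}$. The role $has$ leads from heads to items, a role $mem$ leads from items to leaves, and $\mathit{Probe}=\exists has.\forall mem.X$.

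Both variants contain

$$(\leqslant1\ \mathit{Head}\sqcap \mathit{Probe}),\qquad(\leqslant1\ \mathit{Head}\sqcap\neg \mathit{Probe}),\qquad \mathit{Head}\sqsubseteq(\leqslant2\ to^{-1}\ \top).\tag{1}$$

**Lemma 3.2** $T_n^3$ and $T_n^4$ are rewritable.

**Proof.** By Lemma 3.1, only (1) needs attention. For a set $c$ of labellings, let $\mathit{Head}_c$ be the $\mathcal{ALCQ}$-concept describing the heads that satisfy $\mathit{Probe}^\eta$ exactly for the $\eta\in c$. These concepts partition the heads. We replace (1) by

$$(\leqslant1\ \mathit{Head}_c),\qquad(\leqslant2\ \mathit{Spy}_\eta\sqcup \mathit{Head}_c\sqcup \mathit{Head}_{c'}),\qquad(\leqslant2\ \exists to.\mathit{Head}_c).$$

The middle restriction is included whenever $c\ne c'$ and $\eta$ belongs to both sets or to neither.

The first two families together say that distinct heads disagree on $\mathit{Probe}^\eta$, where $\eta$ is the labelling of the spy. This is the content of the first two restrictions in (1). As each $\mathit{Head}_c$ has at most one instance, the third family is equivalent to the axiom in (1). ∎

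**Lemma 3.3** Let $\ell=2^h$ be the number of leaves. Every rewriting of $T_n^3$ has at least $2^\ell$ restrictions, and every rewriting of $T_n^4$ has at least $2^{2^{\ell/2}}$.

**Proof.** We first define a family of heads, indexed by objects $\sigma$.

For $T_n^3$, let $\sigma$ range over the sets of leaves, and give the head $has$-edges to the members of $\sigma$. If a leaf $a$ lies in exactly one of $\sigma,\sigma'$, then the choice $X=\{a\}$ makes the two heads disagree on $\mathit{Probe}$.

For $T_n^4$, consider the $2^{\ell/2}$ sets of leaves that contain exactly one from each pair of siblings. None of them contains another. Let $\sigma$ range over the families of such sets. For each $\Gamma\in\sigma$, give the head an item with $mem$-edges to the members of $\Gamma$. If $\Gamma$ lies in exactly one of $\sigma,\sigma'$, then $X=\Gamma$ makes the two heads disagree.

Let $\mathcal I_\sigma$ be a model with the single head $\sigma$ and two tokens. Adding a third token changes no types and yields a non-model. A rewriting must therefore contain a restriction $(\leqslant k\ C)$ such that $\sharp C^{\mathcal I_\sigma}=k$ and the tokens of $\sigma$ satisfy $C$.

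Suppose that the same restriction serves for $\sigma\neq\sigma'$. Add to $\mathcal I_\sigma$ the head $\sigma'$ with its items and two tokens, and change $X$ so that the heads disagree. The result is a model. Of the old elements, only the spy can have changed its type, and both new tokens satisfy $C$. So $C$ has at least $k-1+2$ instances, a contradiction. Hence every $\sigma$ needs a restriction of its own. ∎

Since $T_n^3$ is bounded and $\ell/2\ge\exp_2(n-1)$, the two lemmas give the result of this section.

**Theorem 3.4** For every $n$ there is a rewritable $\mathcal{ALCQI}$-T$_C$Box of size polynomial in $n$ all of whose rewritings have at least $\exp_4(n)$ restrictions. There is a bounded one for which at least $\exp_3(n)$ restrictions are needed.

The theorem counts restrictions, so no compact notation for numbers or concepts can avoid the blow-up.

## 4. Rewritability is coN3ExpTime-hard

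### 4.1 Domino Systems

A *domino system* $\mathcal D=(D,H,V)$ has a finite set $D$ of tiles and relations $H,V\subseteq D^2$. A *tiling* of the torus $\mathbb Z_m^2$ is a map $\tau:\mathbb Z_m^2\to D$ with $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in V$ for all $x,y$.

**Lemma 4.1** Let $k\in\{2,3\}$ and $m(n)\ge\exp_k(n-1)$. Given $\mathcal D$, a tile $d_0$, and $n$ in unary, it is N$k$ExpTime-hard to decide whether $\mathbb Z_{m(n)}^2$ has a tiling with $\tau(0,0)=d_0$.

**Proof.** We use Theorem 6.1.2 of Börger et al. (1997). For a nondeterministic machine in their normal form, it provides a domino system and a linear-time map from inputs to words $w$ over the tiles, with two properties. If the input is accepted in time and space $t$, every torus of side at least $t+2$ has a tiling whose bottom row starts with $w$. If it is not accepted, no torus has one.

Add a fresh copy of the tile at each position of $w$. For each copy but the last, allow only the next copy as its right neighbour. Let $d_0$ be the first copy, and choose $n$ polynomial in the input length and large enough. ∎

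### 4.2 Expressing a Universal Quantifier

**Definition 4.2** A *frame* consists of the nodes of a model of $\mathit{Tree}_n$, with their levels and their $up_j$- and $all$-edges, and of any number of elements of sort $\mathit{Item}$. It may interpret additional *frame symbols* arbitrarily. A *test* is a labelled concept $K$ over all these symbols, with a distinguished label $X$. A frame *passes* $K$ if for every set $\Gamma$ of addresses there is a labelling $\eta$ with $\eta(X)=\Gamma$ such that the root satisfies $K^\eta$.

From a test $K$ we construct, in polynomial time, a T$_C$Box $T(K)$ extending $\mathit{Tree}_n$. Its models consist of a frame, the spy, and elements of five new sorts $\mathit{Weight},\mathit{Extra},P,Q,O$. Those of the last three sorts are called *tokens*.

Every element of a new sort has exactly one $to$-successor, a node, which is said to *carry* it. An extra is carried by the root, and a weight by a node other than the root. Every weight also has a $\mathit{ref}$-edge to the spy. The spy is *active* if it satisfies the concept name $\mathit{Active}$, and *idle* otherwise. We require:

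- **(G1)** Every node except the root carries exactly one weight. There is at most one extra.
- **(G2)** If the spy is idle, the tokens of each node are either one $P$ and one $Q$ (the node is *on*) or a single $O$ (it is *off*).
- **(G3)** If the spy is active, the root satisfies $K$, the nodes in $X$ carry exactly the tokens $P,P,Q$, and the other nodes carry exactly $P,Q,Q$.
- **(G4)** If the spy is idle and there is an extra, then some node is off.

These conditions can be stated as axioms about nodes. A node counts what it carries through $to^{-1}$ and inspects the spy through $see^{-1}$, and the root inspects the nodes through $all$.

Let $g=2^{h+1}-1$ be the number of nodes. By (G1), the spy and the weights together are exactly $g$ elements. No other element can reach the spy.

**Lemma 4.3** The T$_C$Box $T^-$ obtained from $T(K)$ by dropping (G4) is rewritable.

**Proof.** Apply Lemma 3.1, and express (G1) by $(\leqslant1\ \mathit{Extra})$ and $(=1\ \mathit{Weight}\sqcap\exists to.\nu_a)$ for $a\ne\varepsilon$. The condition on the root in (G3) becomes

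$$\mathit{Spy}_\eta\sqcap \mathit{Active}\sqsubseteq\exists see.(\mathit{Root}\sqcap K^\eta)\qquad\text{for all }\eta.$$

What remains is a conjunction of statements of the form "if the spy satisfies $B$, then $C$ has exactly $k$ instances". Here $k\le2$, $B$ is an $\mathcal{ALCQ}$-concept, and $C$ describes tokens of certain sorts at one node $a$:

- For (G2), take $B=\neg \mathit{Active}$ and $k=1$, and let $C$ be each of $(P\sqcup O)\sqcap\exists to.\nu_a$ and $(Q\sqcup O)\sqcap\exists to.\nu_a$.
- For (G3), take $B=\mathit{Active}\sqcap\exists r_X.\nu_a$ or $B=\mathit{Active}\sqcap\neg\exists r_X.\nu_a$, with one statement for each token sort.

The concept $W(B)=(\mathit{Spy}\sqcap B)\sqcup\exists \mathit{ref}.B$ has $g$ instances if the spy satisfies $B$, and none otherwise. We replace each statement by

$$(\leqslant g+k\ \ W(B)\sqcup C)\qquad\text{and}\qquad(\geqslant k\ \ W(\neg B)\sqcup C).$$

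If the spy satisfies $B$, these say that $C$ has exactly $k$ instances. If it does not, they hold in every model of $T^-$, because $C$ has at most $3\le g$ instances and $k\le g$. ∎

**Lemma 4.4** $T(K)$ is rewritable iff no frame passes $K$. Likewise, the bounded T$_C$Box $T(K)\cup\{(\leqslant0\ \mathit{Item})\}$ is rewritable iff no frame without items passes $K$.

**Proof.** The same argument proves both statements.

For the *only-if* direction, suppose that a frame passes $K$. Extend it to an interpretation $\mathcal J$ with an idle spy, the weights, an extra, and all nodes on. Then $\mathcal J$ violates (G4). We show that $\mathcal J$ satisfies every $\mathcal{ALCQ}$ cardinality restriction entailed by $T(K)$, so that there is no rewriting.

Deleting the extra from $\mathcal J$ yields a model and changes no types. Hence $\mathcal J$ satisfies every entailed $(\geqslant k\ C)$. For an entailed $(\leqslant k\ C)$, it suffices to find a model in which $C$ has at least as many instances as in $\mathcal J$. There are two cases.

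1. At some node, neither token satisfies $C$. Switching this node off yields a model and loses no instance of $C$.
2. At every node, some token satisfies $C$. Let $\Gamma$ be the set of nodes whose $P$-token satisfies $C$. Choose $\eta$ with $\eta(X)=\Gamma$ such that the root satisfies $K^\eta$, and make the spy active with labelling $\eta$. Add a $P$-token at each node in $\Gamma$ and a $Q$-token at each other node. This yields a model. Each of the $g$ new tokens has the type of an old token in $C$. Only the spy and the weights can change their types, so at most $g$ instances are lost.

For the *if* direction, suppose that no frame passes $K$. For a set $\Gamma$ of addresses, let $\mathit{Fail}_\Gamma$ be the conjunction of all $\neg K^\eta$ with $\eta(X)=\Gamma$. Put

$$\begin{aligned}
A_\Gamma&=\exists see.\nu_\varepsilon(\mathit{Fail}_\Gamma)\sqcup\bigsqcup_a\exists to.\nu_a(\mathit{Fail}_\Gamma),\\
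Z_\Gamma&=A_\Gamma\sqcap\Big(W(\neg \mathit{Active})\sqcup \mathit{Extra}\sqcup\bigsqcup_{a\in\Gamma}(P\sqcap\exists to.\nu_a)\sqcup\bigsqcup_{a\notin\Gamma}(Q\sqcap\exists to.\nu_a)\Big).
\end{aligned}$$

If the root satisfies $\mathit{Fail}_\Gamma$, then $A_\Gamma$ holds at all elements outside the frame. Otherwise it holds nowhere.

We claim that every model of $T(K)$ satisfies $(\leqslant 2g\ Z_\Gamma)$. We may assume that its root satisfies $\mathit{Fail}_\Gamma$.

- If the spy is idle, $Z_\Gamma$ consists of the $g$ instances of $W(\neg \mathit{Active})$, one token for each node that is on, and the extra if present. By (G4), these are at most $2g$ elements.
- If the spy is active, then $X\ne\Gamma$ by (G3). A node contributes two tokens if $X$ and $\Gamma$ agree on it, and one otherwise. This gives at most $2g-1$ tokens, plus at most one extra.

Now take a model of $T^-$ that violates (G4). Its frame does not pass $K$, so its root satisfies some $\mathit{Fail}_\Gamma$, and then $Z_\Gamma$ has $2g+1$ instances. Thus a rewriting of $T^-$, together with all restrictions $(\leqslant 2g\ Z_\Gamma)$, is a rewriting of $T(K)$. ∎

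### 4.3 Testing a Torus of Threefold Exponential Size

Let $m=2^{2^{h-1}}\geq\exp_3(n-1)$. A set of leaves codes a position $(x,y)\in\mathbb Z_m^2$. The leaves below node $0$, in lexicographic order, are the bits of $x$, least significant first. The leaves below node $1$ are the bits of $y$.

**Lemma 4.5** From $\mathcal D$, $d_0$ and $n$, one can compute in polynomial time a test that is passed by some frame iff $\mathbb Z_m^2$ has a tiling with $\tau(0,0)=d_0$.

**Proof.** We first compute the neighbours of the position coded by the leaves in $X$, using labels $F_0,F_1,\mathit{Carry},\mathit{Left}$. Let $\mathit{Full}=(\mathit{Leaf}\sqcap X)\sqcup(\neg \mathit{Leaf}\sqcap F_0\sqcap F_1)$. Through the role $all$, the test requires:

- at nodes with an $up_j$-edge, $\mathit{Full}\leftrightarrow\exists up_j.F_j$;
- at level $1$, $\mathit{Carry}$ and $\mathit{Left}\leftrightarrow\exists up_0.\top$;
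- at levels greater than $1$, that $\mathit{Left}$ is inherited from the parent and that $\mathit{Carry}\leftrightarrow\big(\exists up_0.\mathit{Carry}\sqcup\exists up_1.(\mathit{Carry}\sqcap F_0)\big)$.

These conditions can be met for every $X$. They force $\mathit{Full}$ to hold at a node iff all leaves below it are in $X$. Consequently, $\mathit{Carry}$ holds at a leaf iff all earlier leaves of its half are in $X$. If $X$ codes $(x,y)$, then, with $\oplus$ for exclusive or,

$$X_H=X\oplus(\mathit{Carry}\sqcap \mathit{Left})\qquad\text{and}\qquad X_V=X\oplus(\mathit{Carry}\sqcap\neg \mathit{Left})$$

code $(x+1,y)$ and $(x,y+1)$.

The frame symbols are roles $has$, $one$, $zero$ and a concept name $C_d$ for each tile $d$. Let

$$At(Y,d)=\exists has.\big(C_d\sqcap\forall one.(\mathit{Leaf}\sqcap Y)\sqcap\forall zero.(\mathit{Leaf}\sqcap\neg Y)\big).$$

In a given frame, whether the root satisfies $At(Y,d)$ depends only on $d$ and the position coded by $Y$. If it does, we say that $d$ is *offered* at that position. The remaining conjuncts of the test are

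$$\begin{array}{ll}
\bigsqcup_{d\in D}At(X,d),&\\
\neg At(\bot,d)&\text{for }d\ne d_0,\\
\neg(At(X,d)\sqcap At(X_H,d'))&\text{for }(d,d')\notin H,\\
\neg(At(X,d)\sqcap At(X_V,d'))&\text{for }(d,d')\notin V.
\end{array}$$

If a frame passes, then some tile is offered at every position, only $d_0$ is offered at the origin, and tiles offered at adjacent positions match. Any choice of offered tiles is a tiling.

Conversely, given a tiling $\tau$, let the root have one item for each position $p$. The item satisfies only $C_{\tau(p)}$ among the tile concepts, and has $one$-edges to the set of leaves coding $p$ and $zero$-edges to the other leaves. Then exactly $\tau(p)$ is offered at $p$, and the frame passes. ∎

Lemmas 4.1, 4.4 and 4.5 combine to the main lower bound.

**Theorem 4.6** Deciding whether an $\mathcal{ALCQI}$-T$_C$Box is equivalent to an $\mathcal{ALCQ}$-T$_C$Box is coN3ExpTime-hard.

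The restrictions $(=1\ \mathit{Root})$ and $(\leqslant1\ \mathit{Extra})$ can be stated as number restrictions at the spy and at the root. The theorem therefore holds for inputs consisting of axioms and $(=1\ \mathit{Spy})$, that is, for general axioms with a single nominal.

## 5. T$_C$Boxes without Infinite Models

### 5.1 Upper Bounds

Doubly exponential bounds of the following kind are known (Lukumbuzya & Šimkus, 2021). We include a proof for T$_C$Boxes with binary numbers.

**Lemma 5.1** All models of a bounded $\mathcal{ALCQI}$-T$_C$Box $T$ have at most $N=\exp_2(\mathrm{poly}(|T|))$ elements.

**Proof.** Let $T$ have $q$ subconcepts, let $k\geq1$ bound its numbers, and let $\mathcal I$ be a model. The *colour* of an element is the set of subconcepts it satisfies. Call $a$ *critical* for $b$ if $a$ is an $S$-neighbour of $b$ in $C$, for some subconcept $(\geqslant j\ S\ C)$ that is false at $b$. At most $qk$ elements are critical for $b$.

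Let $B_0$ be the union of the colour classes of size at most $k$. Obtain $B_{i+1}$ from $B_i$ by adding all elements critical for one of its members. Let $E_i$ be the set of triples (colour of $a$, $S$, colour of $b$) with $(a,b)\in S^{\mathcal I}$ and $b\notin B_i$. These sets decrease, so $E_i=E_{i+1}$ for some $i\le r=2|T|4^q$. Moreover, $\sharp B_{i+1}\le N:=k2^q(qk+1)^{r+1}$.

Suppose that some element lies outside $B_{i+1}$. Starting with a copy of it, we grow a tree of copies of elements outside $B_{i+1}$. For a copy $x$ of $b$, we treat each pair $(S,c)$ with $(b,c)\in S^{\mathcal I}$, except for the pair already served by the parent of $x$.

- If $c\in B_i$, make $c$ an $S$-neighbour of $x$.
- Otherwise, use $E_i=E_{i+1}$ to choose $(b',c')\in S^{\mathcal I}$ with the colours of $(b,c)$ and with $c'\notin B_{i+1}$. Make a new copy of $c'$ an $S$-neighbour of $x$. Its pair $(S^{-1},b')$ is served by $x$.

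Attach infinitely many such trees to $\mathcal I$. A copy has as many $S$-neighbours of each colour as its original. An old element gains only copies of neighbours that are not critical for it. By induction on subconcepts, old elements keep their colours and copies have the colours of their originals.

The colour of a copy occurs more than $k$ times in $\mathcal I$, so no copy is counted by an at-most restriction of $T$. We have built an infinite model, a contradiction. ∎

Call an interpretation *small* if it has at most $N$ elements.

**Lemma 5.2** Equality of types in finite interpretations is decidable in polynomial time. For each element $a$ of a small interpretation there is an $\mathcal{ALCQ}$-concept $\chi_a$ of size $2^{\mathrm{poly}(N)}$ that defines the type of $a$ in all small interpretations.

**Proof.** Partition the disjoint union of two finite interpretations by concept names. Refine repeatedly according to the number of $R$-successors in each block, for each role name $R$. After $k$ rounds, the block of $a$ is defined by $\chi_a^k$. Here $\chi_a^0$ states which concept names hold at $a$. The concept $\chi_a^{k+1}$ adds to $\chi_a^0$, for each $R$, the exact number of $R$-successors of $a$ and, for each such successor $b$, their exact number in $\chi_b^k$.

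Once the partition is stable, induction on concepts shows that elements of one block have the same type. For small interpretations this takes at most $2N$ rounds, so we take $\chi_a=\chi_a^{2N}$. ∎

The *profile* of a finite interpretation records how many elements it has of each type.

**Lemma 5.3** Let $T$ be bounded.

1. $T$ is rewritable iff, for every small non-model $\mathcal J$, there is a set $Z$ of types realised in $\mathcal J$ such that
   - (a) every model has fewer elements with a type in $Z$ than $\mathcal J$ has, or
   - (b) every model has more elements with a type outside $Z$ than $\mathcal J$ has.
2. $T$ has a Boolean rewriting iff no model has the same profile as a finite non-model.

**Proof.** Both claims are trivial for inconsistent $T$, so let $T$ be consistent.

1. A non-model $\mathcal J$ violates some restriction of any given rewriting. If this is $(\leqslant k\ C)$, the types in $\mathcal J$ that contain $C$ satisfy (a). If it is $(\geqslant k\ C)$, those that do not contain $C$ satisfy (b).

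   Conversely, let $\chi_Z$ be the disjunction of the concepts defining the types in $Z$. Condition (a) gives an entailed at-most restriction on $\chi_Z$ that $\mathcal J$ violates. Condition (b) gives such an at-least restriction on $\neg\chi_Z$. One restriction for each small non-model, up to isomorphism, together with $(\leqslant N\ \top)$, forms a rewriting.

2. Interpretations with the same profile satisfy the same $\mathcal{ALCQ}$ cardinality restrictions. Conversely, the profile of a model is described by fixing the sizes of $\top$ and of the concepts $\chi_a$. Take the disjunction over all models. ∎

**Corollary 5.4** For bounded T$_C$Boxes, rewritability is in $\Pi_3^{\mathrm{2Exp}}$, and the existence of a Boolean rewriting is in coN2ExpTime. A bounded rewritable $T$ has a rewriting of size $\exp_3(\mathrm{poly}(|T|))$.

**Proof.** The conditions of Lemma 5.3 have the patterns $\forall\exists\forall$ and $\forall$ over objects of size $\mathrm{poly}(N)$, followed by a check in time $\mathrm{poly}(N)$. The rewriting constructed there has $2^{\mathrm{poly}(N)}$ restrictions, each of size $2^{\mathrm{poly}(N)}$. ∎

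Boundedness itself can be checked within these bounds: add an infinity axiom over fresh symbols and test for inconsistency.

### 5.2 Testing a Torus of Doubly Exponential Size

Without items, we use the leaves themselves as positions. Let $m=2^{h/2}=\exp_2(n-1)$. The first half of an address $a_0\dots a_{h-1}$ codes $x\in\mathbb Z_m$ and the second half codes $y$, least significant bit first.

For a domino system $\mathcal D$, the labelled concept $\mathit{Local}$ states the following conditions at a node. The roles $east$ and $north$ are frame symbols, and all other new symbols are labels.

- **(L1)** A leaf has exactly one $east$- and one $north$-successor, both leaves.
- **(L2)** Labels $I_0,\dots,I_{n-1}$ code an *index* $i<h$, which is inherited from the parent.
- **(L3)** At a root, $\mathit{Bit}$ is false and $\mathit{Carry},\mathit{Col},\mathit{Row}$ are true. A node with an $up_j$-edge to level $k$ inherits these labels, with the following exceptions. $\mathit{Bit}$ has value $j$ if $k=i$. $\mathit{Carry}$ is false if $j=0$, $k<i$, and $k$ lies in the same half of $\{0,\dots,h-1\}$ as $i$. $\mathit{Col}$ is false if $j=1$ and $k<h/2$. $\mathit{Row}$ is false if $j=1$ and $k\ge h/2$.
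- **(L4)** At a leaf with $i<h/2$, $\mathit{Bit}$ changes along $east$ iff $\mathit{Carry}$ holds, and does not change along $north$. For $i\ge h/2$, the two roles are exchanged.
- **(L5)** A leaf has exactly one tile label, which matches that of its $east$-successor under $H$ and that of its $north$-successor under $V$.

Suppose that all nodes of a tree satisfy $\mathit{Local}$, and that $east$ and $north$ stay within the tree. At the leaves, $\mathit{Col}$ and $\mathit{Row}$ then mean $x=0$ and $y=0$. Condition (L4) says that $east$ and $north$ agree with the successor functions of the torus *in address bit $i$*.

To capture alternation, we equip $\mathcal D$ with sets $D_c\subseteq D$ for $c\in\{0,1\}^4$. For $M_1,M_2\subseteq\mathbb Z_m^2$, the *marks* of a position $p=(x,y)$ are the truth values of $x=0$, $y=0$, $p\in M_1$ and $p\in M_2$. A tiling is *admissible* if every position with marks $c$ receives a tile from $D_c$.

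**Lemma 5.5** Given $\mathcal D$, the sets $D_c$, and $n$ in unary, it is $\Sigma_3^{\mathrm{2Exp}}$-hard to decide whether there is an $M_1$ such that for all $M_2$ an admissible tiling exists.

**Proof.** A language in $\Sigma_3^{\mathrm{2Exp}}$ has the form $\{w\mid\exists u\,\forall v:\mathcal M\text{ accepts }(w,u,v)\}$. Here $u,v$ are bit strings of doubly exponential length $t$, and $\mathcal M$ is a nondeterministic one-tape machine with a doubly exponential time bound. We may assume that $\mathcal M$ finds $u,v$ on two tracks to the right of $w$, ignores track bits after the first $t$, never moves left of $w$, and idles after accepting.

Take the usual tiles for space-time diagrams of $\mathcal M$, and choose $n$ so that $m$ exceeds the time and space needed. The first two marks cut the torus open: they reserve wall tiles for column $0$ and a separate set of tiles for row $0$. The horizontal constraints force row $0$ to spell an initial configuration for $w$. The vertical constraints admit its tiles on top of exactly those tiles that show no non-accepting state. In row $0$, to the right of $w$, the last two marks dictate the two tracks; elsewhere they are ignored. Admissible tilings then correspond to accepting runs on the strings given by $M_1$ and $M_2$. ∎

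**Theorem 5.6** Rewritability of bounded $\mathcal{ALCQI}$-T$_C$Boxes is $\Pi_3^{\mathrm{2Exp}}$-complete.

**Proof.** Membership is Corollary 5.4. For hardness, add a concept name $M_1$ to the frame symbols. Let the test $K$ state that

- all nodes satisfy $\mathit{Local}$;
- the tile of each leaf lies in $D_c$, where $c$ lists the values of $\mathit{Col},\mathit{Row},M_1,X$ at that leaf;
- for $j<n$, the root satisfies $I_j$ iff the node $0^j$ is in $X$.

The nodes $0^j$ with $j<n$ are not leaves. So $X$ ranges independently over all indices and all sets $M_2$ of leaves. A frame without items therefore passes $K$ iff $east$ and $north$ are the successor functions of the torus on its leaves and, for its set $M_1$ and every $M_2$, there is an admissible tiling. Now apply Lemmas 4.4 and 5.5. ∎

### 5.3 Boolean Rewritings

Lemma 4.4 exploits that a T$_C$Box is a conjunction. Our last result shows that the problem remains exponentially harder than consistency when this limitation is removed.

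**Theorem 5.7** Deciding whether a bounded $\mathcal{ALCQI}$-T$_C$Box has a Boolean rewriting is coN2ExpTime-complete.

**Proof.** Membership is Corollary 5.4. For hardness we use Lemma 4.1 with $k=2$. Let $T$ extend $\mathit{Forest}_n$ by the following conditions.

- All nodes satisfy $\mathit{Local}$, and leaves in $\mathit{Col}\sqcap \mathit{Row}$ have the tile $d_0$.
- The roles $east$ and $north$ connect only leaves. They and $all$ preserve the index.
- Roles $next$ and $reset$ are functions from roots to roots. The function $next$ is injective and increments the index modulo $h$. The function $reset$ maps index $0$ to index $0$, and every other index to index $1$.
- Exactly one root has index $0$.

By the conditions on $next$, a model has exactly one tree for each index, so $T$ is bounded. The $all$-successors of a root are exactly the nodes of its tree. Write $\rho_i$ for the root with index $i$. We show that $T$ has a Boolean rewriting iff there is no tiling with $\tau(0,0)=d_0$.

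Suppose that such a tiling exists. Let $\mathcal I$ be the model in which every tree carries the true successor functions and this tiling. Obtain a non-model $\mathcal J$ by redirecting the $next$-edge of $\rho_0$ to $\rho_0$. Across $\mathcal I$ and $\mathcal J$, nodes with the same address have the same concept names and, for each role, equally many successors with each address. By induction on concepts, they have the same type. The spy keeps its successors and hence its type. So $\mathcal I$ and $\mathcal J$ have the same profile, and there is no Boolean rewriting.

Now suppose that there is no such tiling.

CLAIM: In a model of $T$, distinct elements have distinct types.

Two distinct elements of the same type must be nodes with the same address in different trees. Following the $up_j$-edges, we find two distinct roots of the same type. The functions $next$ and $reset$ preserve equality of types. Applying $next$ repeatedly, we see that $\rho_0$ has the type of some $\rho_j$ with $j\ne0$. Applying $reset$, we see that $\rho_0$ and $\rho_1$ have the same type. Applying $next$ again, we see that all roots do.

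In particular, the roots agree on all concepts $\exists all.(\nu_a\sqcap\exists east.\nu_b)$, and likewise for $north$. So all trees carry the same two functions on addresses. Tree $i$ certifies that these functions are correct in bit $i$. They are therefore the successor functions of the torus, and the tile labels of any one tree form a tiling with $d_0$ at the origin. This contradiction proves the claim.

Let $\mathcal J$ have the profile of a model $\mathcal I$. By the claim, there is a unique type-preserving bijection between them. It preserves concept names. It also preserves edges, since $(a,b)\in R^{\mathcal I}$ iff $a$ satisfies $\exists R.\chi_b$, and likewise in $\mathcal J$. Hence $\mathcal J$ is a model, and Lemma 5.3 yields a Boolean rewriting. ∎

## 6. Conclusion

One cardinality restriction suffices to remove the inverse roles from Tobies's torus. In general, a fourfold exponential number may be needed, and recognising whether the removal is possible is at least two exponentials harder than consistency. For T$_C$Boxes without infinite models, Theorem 3.4, Corollary 5.4 and Theorems 5.6 and 5.7 give matching upper and lower bounds. The counterexamples in our reductions are finite, so the lower bounds also hold if equivalence is required only on finite interpretations.

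We have no upper bound for T$_C$Boxes with infinite models. The rewritable ones are recursively enumerable, since equivalence with a candidate can be decided in two-variable logic with counting. Whether they form a decidable set, and whether Theorem 4.6 is optimal, are open questions.
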